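# On the Exceptional Gains of the Two-User Gaussian Interference Channel with an External Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the real two-user Gaussian interference channel with an external eavesdropper and fixed positive gains. Its sum secure degrees of freedom (DoF) are known to be at most 2/3, with equality for almost all gains. We determine the exceptional set. The gains reduce to two ratios $a$ and $b$, and the value is 2/3 if and only if $1,a,b$ are linearly independent over the rationals. On a rational line of height $B$ in the $(a,b)$-plane, every code loses at least $1/(135\log 2B)$ DoF, and this order is attained at all but finitely many points of the line. Symmetric channels are always exceptional: a new outer bound, valid at every power, limits them to 1/2 DoF. For the symmetric example of Koyluoglu and El Gamal, cooperative time division with discrete signals is within a constant number of bits of the secrecy capacity region. For transcendental $a$, we also find the exact transition from 2/3 to 1/2 as $b$ approaches $a$ polynomially in the power.

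## I. Introduction

In this work, we ask how far the secrecy rates of Koyluoglu and El Gamal [1], [2] can be improved on a given Gaussian interference channel with an external eavesdropper (GIC-EE). Their scheme combines cooperative binning with channel prefixing. They evaluate it with Gaussian signals, compare it with cooperative time division (C-TDMA), and conjecture that other prefixes or time-sharing enlarge the evaluated regions. He and Yener [3] showed that structured signals give secrecy rates that grow without bound in the power. Xie and Ulukus [4], [5] then proved that the sum secure DoF never exceed 2/3. Using real interference alignment [6], they attained this value, and found the DoF region, for almost all gains.

An almost-everywhere statement does not decide any particular channel, including the two examples in [1]. We prove the following for positive gains, in terms of two ratios $a,b$ defined in Section II.

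1. The sum secure DoF equal 2/3 exactly when $1,a,b$ are linearly independent over $\mathbb Q$. Polynomial relations of higher degree cost nothing, and no Diophantine condition is needed. In this case, the discrete scheme of [1] with suitable prefixes attains the whole DoF region.
2. A primitive integer relation $pa+qb=r$ with largest coefficient $B$ in absolute value forces a loss of order at least $1/\log 2B$. This order is exact at all but finitely many points satisfying the relation.
3. If $a=b$, the sum secure DoF are at most 1/2, with equality for irrational $a$. For transcendental $a$ and $b=a+P^{-\tau/2}$, where $P$ is the power, we find the exact value for every $\tau>0$.

The two examples of [1] fall on opposite sides of the criterion. The asymmetric one has 2/3 DoF and the symmetric one has 1/2.

Our results are closely related to work on interference channels with three or more users and no secrecy constraint. Etkin and Ordentlich [7] discovered a DoF loss at rational gains, and Wu, Shamai, and Verdú [8] studied it through entropy inequalities for sums. Lemma 7 below is a variant of [8, Theorem 14]. Stotz and Bölcskei [9] gave explicit sufficient conditions for full DoF. The condition of Gül et al. [10] is sufficient for all gains and necessary for almost all. For the present model, we obtain a condition that is necessary and sufficient at every choice of positive gains.

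We borrow the pairing of message digits with jamming digits from [3], [4], and the use of long lists of monomials from [6], [11]. Re-pairing independent copies of random variables is familiar from entropic additive combinatorics [12], [13]. The new ingredients are an exact simultaneous alignment in a finite field extension, a converse that passes a rational relation between the two receivers, and an outer bound that exchanges codewords between two runs of a code.

Section II describes the model. Section III proves the criterion. Section IV treats symmetric and nearly symmetric channels and returns to the examples of [1]. Section V concludes.

## II. System Model

Logarithms are binary, $[x]^+=\max\{x,0\}$, and $\gamma(x)=\frac12\log(1+x)$. Bold letters denote vectors of length $n$, and floors act coordinatewise.

The GIC-EE in standard form is

$$
\begin{aligned}
Y_1&=X_1+\sqrt{c_{21}}X_2+N_1,\\
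Y_2&=\sqrt{c_{12}}X_1+X_2+N_2,\\
Y_e&=\sqrt{c_{1e}}X_1+\sqrt{c_{2e}}X_2+N_e .
\end{aligned}
$$

The noises are independent standard Gaussians. The four gains are positive and known to all parties.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Each transmitter encodes with its own private randomness, and every codeword obeys the power constraint. Write $W=(W_1,W_2)$ and $R=R_1+R_2$. As in [1], a rate pair is *achievable* if, for every $\epsilon>0$ and all large $n$, some code lets receiver $k$ decode $W_k$ with error probability at most $\epsilon$, while $I(W;\mathbf Y_e)\le n\epsilon$.

### A. The Channel in Normal Form

Rescale input $k$ by $\sqrt{c_{ke}}$, and rescale the legitimate outputs so that the cross gains become one. This gives

$$
\begin{aligned}
Y_1&=aX_1+X_2+\sigma_1N_1,\\
Y_2&=X_1+bX_2+\sigma_2N_2,\\
Y_e&=X_1+X_2+N_e,
\end{aligned}\tag{1}
$$

where

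$$
a=\sqrt{\frac{c_{2e}}{c_{21}c_{1e}}},\qquad
b=\sqrt{\frac{c_{1e}}{c_{12}c_{2e}}},\qquad
\sigma_1^2=\frac{c_{2e}}{c_{21}},\qquad
\sigma_2^2=\frac{c_{1e}}{c_{12}} .
$$

We work with (1) under the constraints $\|\mathbf X_k\|^2\le nP$. Unequal powers in a fixed ratio lie between two such constraints that differ by a constant factor, so they give the same DoF.

Let $C_\Sigma(P)$ be the secrecy sum capacity. Let $\overline D(a,b)$ and $\underline D(a,b)$ be the upper and lower limits of $C_\Sigma(P)/(\frac12\log P)$ as $P\to\infty$. Our statements about these limits hold for all $\sigma_1,\sigma_2>0$. A nonnegative pair $(d_1,d_2)$ is *attainable* if there are achievable pairs with $\liminf R_k(P)/(\frac12\log P)\ge d_k$ for $k=1,2$. The attainable set is closed, and it is convex by time-sharing.

We will use the standard bound

$$
H(\mathbf T)\le \tfrac n2\log\big(2\pi e(v+\tfrac1{12})\big)
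\quad\text{if }\mathbf T\in\mathbb Z^n,\ \ \mathbb E\|\mathbf T\|^2\le nv. \tag{2}
$$

## III. The Gaussian Interference Channel with Arbitrary Positive Gains

We first define the exceptional set.

**Definition 1.** A *rational line* is a line $px+qy=r$ with integers $p,q,r$ such that $\gcd(p,q,r)=1$. Its *height* is $\max\{|p|,|q|,|r|\}$. Let $B(a,b)$ be the least height of a rational line through $(a,b)$, or $\infty$ if there is none.

Thus $B(a,b)=\infty$ exactly when $1,a,b$ are linearly independent over $\mathbb Q$. The main result is the following.

**Theorem 2.** *Consider the channel (1) with $a,b>0$.*

1. *If $1,a,b$ are linearly independent over $\mathbb Q$, then $\underline D=\overline D=2/3$. The attainable pairs are exactly the nonnegative pairs with $2d_1+d_2\le1$ and $d_1+2d_2\le1$.*
2. *At every point of a rational line of height $B$,*
$$\overline D\le\frac23-\frac1{135\log 2B}.$$
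*At all but finitely many points of that line,*
$$\underline D\ge\frac23-\frac3{\log 2B}.$$
3. *For every $\epsilon>0$ there is a finite $B_0$ such that $\underline D(a,b)\ge 2/3-\epsilon$ whenever $B(a,b)\ge B_0$.*

Part 3 says that the channels losing more than $\epsilon$ lie on finitely many rational lines. Subsections A–C prove the achievability statements, and Subsection D proves the converses.

### A. Discrete Channel Prefixing

We use one coding theorem. On a finite-alphabet interference channel with an external eavesdropper, for any independent pairs $(S_1,X_1)$ and $(S_2,X_2)$, the rates

$$
R_k=[I(S_k;Y_k)-I(S_1,S_2;Y_e)]^+,\qquad k=1,2, \tag{3}
$$

are jointly achievable. This is a special case of [1, Theorem 5], which is proved in [2, Theorem 1]. To obtain it, make all other auxiliaries constant and take the randomization rates $I(S_1;Y_e)$ and $I(S_2;Y_e|S_1)$. If a bracket in (3) vanishes, first absorb that $S_k$ into its prefix.

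**Definition 3.** A *scheme* consists of two independent, finitely supported pairs $(S_1,\xi_1)$ and $(S_2,\xi_2)$, with $\xi_k\in\mathbb R^t$, such that $S_1$ is a function of $a\xi_1+\xi_2$ and $S_2$ is a function of $\xi_1+b\xi_2$. Its *leakage* is $\lambda=I(S_1,S_2;\xi_1+\xi_2)$. The *difference set* $\mathcal D_1$ consists of the differences of two possible values of $a\xi_1+\xi_2$. The set $\mathcal D_2$ is defined likewise from $\xi_1+b\xi_2$.

Independent schemes can be concatenated. Entropies and leakages then add, and difference sets form Cartesian products.

**Lemma 4.** *There is a constant $c_0$, depending only on $\sigma_1,\sigma_2$, such that a scheme achieves $R_k=[H(S_k)-\lambda-c_0]^+$ under either of the following conditions.*

*(i) $t=1$, $\xi_k^2\le P$ for both $k$, and every nonzero element of $\mathcal D_1\cup\mathcal D_2$ has absolute value at least one.*

*(ii) $4\Gamma\Phi\le\sqrt P$, where $\Gamma$ bounds $\|\xi_1\|_1$ and $\|\xi_2\|_1$, and*
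$$\Phi=\sum_{k=1}^2\ \sum_{w\in\mathcal D_k\setminus\{0\}}\frac1{\|w\|_\infty}.$$

*Consequently, if $T>1$ bounds $|\mathcal D_1|$ and $|\mathcal D_2|$, then the pair*
$$d_k=[H(S_k)-\lambda]^+/\log T \tag{4}$$
*is attainable.*

*Proof.* (i) Let each receiver round its output to the nearest possible noiseless value, and give the eavesdropper $\xi_1+\xi_2$ without noise. This is a finite-alphabet channel whose codes also work on (1).

List the noiseless values at receiver $k$ in increasing order. The rounded and true values differ by at most $2\sigma_k|N_k|$ positions. By (2), this offset has entropy at most a constant $c_0$, much as in [14]. The rounded value and the offset determine $S_k$, so (3) gives the claim.

(ii) We may assume $\Phi>0$. Draw $\theta$ uniformly from $[0,1]^t$. Conditioning on all but one coordinate gives
$$\Pr\{|\theta\cdot w|<\eta\}\le 2\eta/\|w\|_\infty .$$
By a union bound, some $\theta$ satisfies $|\theta\cdot w|\ge1/(4\Phi)$ for every nonzero difference $w$. The scalars $4\Phi\,\theta\cdot\xi_k$ then form a scheme that satisfies (i) and has leakage at most $\lambda$.

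Finally, concatenating $J$ copies of a fixed scheme gives $\Gamma=O(J)$ and $\Phi=O(T^J)$. So (ii) holds with $J=(1-o(1))\log P/(2\log T)$, which proves (4). ∎

All our schemes are built from independent *digits*, uniform on $\{0,\dots,M-1\}$. For two digits $s$ and $j$,
$$I(s;s+j)\le\log(2M-1)-\log M\le1 .$$
Every message digit $s$ will be paired with its own jamming digit $j$, and $\xi_1+\xi_2$ will depend only on the sums $s+j$. The leakage is then at most one bit per message digit.

### B. Simultaneous Alignment

We look for two spaces $\mathcal A$ and $\mathcal B$. User 1 will jam in $\mathcal A$ and signal in $\mathcal B$, and user 2 will do the opposite. At each receiver, everything except the desired signal should stay in $\mathcal A+\mathcal B$.

**Lemma 5.** *Let $\mathbb E/\mathbb F$ be a Galois extension of degree $d$ in characteristic zero. Suppose $1,a,b\in\mathbb E$ are linearly independent over $\mathbb F$. Then $\mathbb E^3$ has $\mathbb F$-subspaces $\mathcal A,\mathcal B$ of dimension $d$ such that, with $\mathcal L=\mathcal A+\mathcal B$,*
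$$
a\mathcal A\subseteq\mathcal L,\qquad b\mathcal B\subseteq\mathcal L,\qquad
a\mathcal B\cap\mathcal L=b\mathcal A\cap\mathcal L=\{0\}.
$$

*Proof.* It suffices to find an $\mathbb F$-linear map $\pi:\mathbb E^3\to\mathbb F^d$ for which
$$x\longmapsto\big(\pi(x),\pi(ax),\pi(bx)\big) \tag{5}$$
is injective, and hence bijective. Indeed, put
$$\mathcal A=\{x:\pi(x)=\pi(ax)=0\},\qquad \mathcal B=\{x:\pi(x)=\pi(bx)=0\}.$$
These spaces have dimension $d$ and trivial intersection, so $\mathcal L=\ker\pi$. The two inclusions follow. If $x\in\mathcal B$ and $ax\in\mathcal L$, then (5) vanishes at $x$, so $x=0$. The same argument applies to $b\mathcal A$.

To construct $\pi$, let $G$ be the Galois group and put $(v_1,v_2,v_3)=(1,a,b)$. The matrix of conjugates of an $\mathbb F$-basis of $\mathbb E$ is nonsingular. Since the $v_l$ extend to a basis, there are $\varphi_1,\varphi_2,\varphi_3\in G$ with $\det(\varphi_j(v_l))_{j,l}\ne0$.

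For coefficients $g_{\psi j}\in\mathbb E$, define
$$\pi(x)_\psi=\operatorname{Tr}_{\mathbb E/\mathbb F}\Big(\sum_{j=1}^3g_{\psi j}x_j\Big),\qquad\psi\in G .$$
Then
$$\pi(v_lx)_\psi=\sum_{j=1}^3\sum_{\nu\in G}\nu(v_l)\,\nu(g_{\psi j})\,\nu(x_j).$$
Let $Q(z)$ be the determinant of the $3d\times3d$ matrix with entry $\nu(v_l)z_{\psi j\nu}$ in row $(\psi,l)$ and column $(j,\nu)$. The map (5) is injective if $Q$ is nonzero at $z_{\psi j\nu}=\nu(g_{\psi j})$.

The polynomial $Q$ is not identically zero. To see this, set $z_{\psi j\nu}=1$ when $\nu=\psi\varphi_j$, and zero otherwise. Each column is then supported on the rows of exactly one $\psi$. Up to a permutation, the matrix is block diagonal with nonsingular blocks $(\psi\varphi_j(v_l))_{l,j}$.

Now expand each $g_{\psi j}$ in an $\mathbb F$-basis. The quantities $\nu(g_{\psi j})$ arise from these coordinates by an invertible $\mathbb E$-linear change of variables. Thus $Q$ is a nonzero polynomial in the coordinates. Since $\mathbb F$ is infinite, it is nonzero for some choice of coordinates in $\mathbb F$. ∎

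The next lemma descends to $\mathbb Q$ with an arbitrarily small loss.

**Lemma 6.** *Let $\mathbb K=\mathbb Q(a,b)$ be any field in which $1,a,b$ are linearly independent over $\mathbb Q$, and let $\epsilon>0$. There are $t,\mu\ge1$ and vectors $\alpha_i,\beta_i\in\mathbb K^t$, $1\le i\le\mu$, such that the space*
$$\mathcal L_0=\operatorname{span}_{\mathbb Q}\{\alpha_i,\beta_i,a\alpha_i,b\beta_i:1\le i\le\mu\}$$
*has dimension at most $(2+\epsilon)\mu$, and each of the lists $(a\beta_i)$ and $(b\alpha_i)$ is $\mathbb Q$-independent modulo $\mathcal L_0$.*

*Proof.* We first choose a base field over which $1,a,b$ remain independent. Let $u=(u_1,\dots,u_h)$ be a transcendence basis of $\mathbb K$, possibly empty. Write $1,a,b$ as columns in a basis of $\mathbb K$ over $\mathbb Q(u)$, and clear a common denominator. This gives a polynomial matrix $E(u)$ that annihilates no nonzero vector of $\mathbb Q^3$. Choose an integer $e\ge1$ larger than its degree in each variable. Put $z_i=u_i^e$ and $\mathbb F=\mathbb Q(z)$.

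After clearing denominators, a relation among $1,a,b$ over $\mathbb F$ reads
$$\sum_{j}u^{ej}E(u)w_j=0,$$
where $j$ runs over multi-indices and $w_j\in\mathbb Q^3$. Different summands have no monomial in common. Hence $E(u)w_j=0$, and so $w_j=0$, for every $j$. Thus $1,a,b$ are independent over $\mathbb F$.

The extension $\mathbb K/\mathbb F$ is finite. Apply Lemma 5 to its Galois closure $\mathbb E$, and identify $\mathbb E^3$ with $\mathbb K^t$ as a $\mathbb K$-vector space. Take $\mathbb F$-bases $(\alpha_l^0)$ of $\mathcal A$ and $(\beta_l^0)$ of $\mathcal B$. Choose a nonzero $f\in\mathbb Q[z]$ such that $f\alpha_l^0$, $f\beta_l^0$, $fa\alpha_l^0$, and $fb\beta_l^0$ are all combinations of these $2d$ vectors with coefficients in $\mathbb Q[z]$. Let $c$ bound the degrees of those coefficients in each variable.

Let the $\alpha_i$ be the products of the $\alpha_l^0$ with all monomials in $z$ of degree less than $m$ in each variable. Define the $\beta_i$ likewise. Then
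$$\mu=dm^h,\qquad \dim\mathcal L_0=\dim f\mathcal L_0\le2d(m+c)^h,$$
which gives the dimension bound for large $m$. The $\beta_i$ are $\mathbb Q$-independent elements of $\mathcal B$, while $\mathcal L_0\subseteq\mathcal L$ and $a\mathcal B\cap\mathcal L=\{0\}$. So the $a\beta_i$ are independent modulo $\mathcal L_0$. The same holds for the $b\alpha_i$. ∎

*Attainability of $(1/3,1/3)$ in part 1.* With the vectors of Lemma 6, put $S_k=(s_{ki})_i$ and

$$
\xi_1=\sum_{i}(s_{1i}\beta_i+j_{1i}\alpha_i),\qquad
\xi_2=\sum_{i}(s_{2i}\alpha_i+j_{2i}\beta_i). \tag{6}
$$

Modulo $\mathcal L_0$, the receivers see $\sum_i s_{1i}a\beta_i$ and $\sum_i s_{2i}b\alpha_i$. These determine $S_1$ and $S_2$, respectively, so (6) is a scheme. It has $H(S_k)=\mu\log M$ and $\lambda\le2\mu$.

Each element of $\mathcal D_k$ is an integer combination of $4\mu$ fixed vectors, with coefficients smaller than $M$ in absolute value. These vectors generate a free abelian group of rank at most $(3+\epsilon)\mu$. Hence $|\mathcal D_k|\le c'M^{(3+\epsilon)\mu}$, with $c'\ge1$ independent of $M$. By (4), both users attain

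$$
\frac{\mu(\log M-2)}{(3+\epsilon)\mu\log M+\log c'} . \tag{7}
$$

Let $M\to\infty$ and then $\epsilon\to0$. ∎

*Proof of part 3.* Suppose that $B(a_i,b_i)\to\infty$, while $\underline D(a_i,b_i)<2/3-\epsilon$ for all $i$. The ring $\mathbb Q[x,y]$ is countable. We may therefore pass to a subsequence along which each polynomial is either eventually zero or eventually nonzero at $(a_i,b_i)$.

The eventually vanishing polynomials form a prime ideal $\mathfrak p$. It contains no nonzero polynomial of degree at most one, since $B(a_i,b_i)\to\infty$. So Lemma 6 applies to the fraction field of $\mathcal R=\mathbb Q[x,y]/\mathfrak p$, with the classes of $x,y$ in place of $a,b$. Multiply its vectors by a common denominator so that they lie in $\mathcal R^t$. Fix the parameters of (6) so that twice the quantity (7) exceeds $2/3-\epsilon$.

The ideal $\mathfrak p$ is finitely generated. For large $i$, evaluation at $(a_i,b_i)$ is therefore a homomorphism $\mathcal R\to\mathbb R$. For large $i$, it also keeps each of the finitely many nonzero differences of (6) nonzero. The image of (6) is then a real scheme with the same bounds on leakage and difference sets. Now (4) gives $\underline D(a_i,b_i)>2/3-\epsilon$, a contradiction. ∎

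### C. A Staircase Scheme

Fix $m\ge0$ and put $\omega=ab$. Let $S_1,J_2$ be polynomials of degree less than $m$, and let $S_2,J_1$ be polynomials of degree at most $m$. All their coefficients are independent digits. The *$m$-staircase* is
$$\xi_1=J_1(\omega)+aS_1(\omega),\qquad \xi_2=S_2(\omega)+aJ_2(\omega).$$
It has $2m+1$ message digits, and its leakage is at most $2m+1$. With all polynomials evaluated at $\omega$,
$$
\begin{aligned}
a\xi_1+\xi_2&=S_2+a(J_1+J_2)+a^2S_1,\\
a(\xi_1+b\xi_2)&=\omega S_2+a(J_1+\omega J_2)+a^2S_1 .
\end{aligned}
$$
Thus every element of $\mathcal D_1$ or $a\mathcal D_2$ has the form $F(a,b)$, where

$$
F(x,y)=F_0(xy)+xF_1(xy)+x^2F_2(xy),\qquad \deg F_2<m. \tag{8}
$$

The three summands share no monomial, and the coefficients are integers of absolute value at most $2M-2$. At most $(4M)^{3m+2}$ such polynomials arise at each receiver.

If no nonzero one of them vanishes at $(a,b)$, each receiver can recover its message digits. Then (4) gives

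$$
\underline D(a,b)\ge\frac{2m+1}{3m+2}\Big(1-\frac4{\log4M}\Big). \tag{9}
$$

*The remaining corners in part 1.* In the $0$-staircase, user 1 only jams, and receiver 2 sees $J_1+bS_2$. This determines $S_2$ whenever $b$ is irrational. Letting $M\to\infty$ in (4) attains $(0,1/2)$. Similarly, $(1/2,0)$ is attainable whenever $a$ is irrational. Time-sharing with $(1/3,1/3)$ gives the region in part 1. ∎

*The lower bound in part 2.* The bound is negative for $B\le2$, so let $B\ge3$. Put $\ell=\log2B$, $M=\lceil B/2\rceil$, and $m=\lceil\ell\rceil$. All coefficients in (8) are then smaller than $B$ in absolute value.

Suppose a nonzero such $F$ were divisible by $px+qy-r$. By Gauss's lemma, the quotient would have integer coefficients. Each nonzero coefficient of $px+qy-r$ is its first or last coefficient in some lexicographic order, so it would divide a nonzero coefficient of $F$. This is impossible for the coefficient of absolute value $B$.

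Each of the finitely many nonzero $F$ therefore has finitely many zeros on the line. At all other points, (9) gives
$$\underline D\ge\frac23-\frac1{9\ell}-\frac8{3\ell}\ge\frac23-\frac3\ell .\qquad∎$$

### D. The Converse

Fix $P\ge1$ and an achievable pair. Take a code with $\epsilon\le1/(1+R)$, and put $\Lambda=\frac n2\log P$. We write $x\lesssim y$ for $x\le y+cn$, where $c$ depends only on the channel and, later, on $B$.

Define the finitely supported integer vectors
$$
\mathbf U=\lfloor\mathbf X_1\rfloor,\quad \mathbf V=\lfloor\mathbf X_2\rfloor,\quad
\mathbf U_a=\lfloor a\mathbf U\rfloor,\quad \mathbf V_a=\lfloor a\mathbf V\rfloor,\quad
\mathbf V_b=\lfloor b\mathbf V\rfloor .
$$
The vector $\mathbf Y_1-(\mathbf U_a+\mathbf V)$ is $\sigma_1\mathbf N_1$ plus an independent vector with coordinates bounded by $a+2$. Therefore
$$I(W_1;\mathbf Y_1|\mathbf U_a+\mathbf V)\le n\gamma\big((a+2)^2/\sigma_1^2\big),$$
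and similarly at receiver 2. By (2), we also have $H(\mathbf U+\mathbf V|\mathbf Y_e)\le H(\lfloor\mathbf Y_e\rfloor-\mathbf U-\mathbf V)\lesssim0$. Fano's inequality and the secrecy constraint now give

$$
H(W_1|\mathbf U_a+\mathbf V)\lesssim0,\qquad
H(W_2|\mathbf U+\mathbf V_b)\lesssim0,\qquad
I(W;\mathbf U+\mathbf V)\lesssim0. \tag{10}
$$

We first recover the bounds of [4], [5] while keeping track of their slack. Define
$$
\begin{aligned}
e_1&=H(\mathbf U_a+\mathbf V|W_1)-H(\mathbf V),\\
e_2&=H(\mathbf U+\mathbf V_b|W_2)-H(\mathbf U),\\
\kappa&=2H(\mathbf U+\mathbf V)-H(\mathbf U)-H(\mathbf V).
\end{aligned}
$$
These are nonnegative because the transmitters are independent. By (10) and (2),

$$
\begin{aligned}
nR_1+e_1&\lesssim H(\mathbf U_a+\mathbf V)-H(\mathbf V)\lesssim\Lambda-H(\mathbf V),\\
nR_2+e_2&\lesssim H(\mathbf U+\mathbf V_b)-H(\mathbf U)\lesssim\Lambda-H(\mathbf U).
\end{aligned}\tag{11}
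$$

Equation (10) also gives $H(W|\mathbf U,\mathbf V)\lesssim0$. Hence
$$
nR\lesssim H(W|\mathbf U+\mathbf V)\lesssim H(\mathbf U,\mathbf V|\mathbf U+\mathbf V)
=H(\mathbf U)+H(\mathbf V)-H(\mathbf U+\mathbf V).
$$
The last expression equals $\frac12(H(\mathbf U)+H(\mathbf V)-\kappa)$, and it is at most $\min\{H(\mathbf U),H(\mathbf V)\}$. Combining this with (11) yields

$$
n(R+R_k)\lesssim\Lambda\quad(k=1,2),\qquad
3nR+e_1+e_2+\kappa\lesssim2\Lambda . \tag{12}
$$

This completes part 1 of Theorem 2. For fixed noise variances, the constants in (12) are uniform over bounded $a,b$.

By (12), a code near 2/3 has small $e_1$, $e_2$, and $\kappa$. We show that a rational relation then forces one of its rates to be small.

Let $\mathbf V',\mathbf V''$ be copies of $\mathbf V$, independent of each other and of everything else. For a finitely supported $\mathbf T\in\mathbb Z^n$, define
$$\rho(\mathbf T)=H(\mathbf T+\mathbf V')-H(\mathbf V)=I(\mathbf T;\mathbf T+\mathbf V').$$

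**Lemma 7.** *For arbitrarily dependent $\mathbf T_1,\mathbf T_2$, and for every integer $k\ne0$,*
$$\rho(\mathbf T_1\pm\mathbf T_2)\le\rho(\mathbf T_1)+\rho(\mathbf T_2)+\kappa, \tag{13}$$
$$|\rho(k\mathbf T)-\rho(\mathbf T)|\le\rho(k\mathbf V)\le(1+5\log|k|)\kappa . \tag{14}$$

*Proof.* For independent $\mathbf T,\mathbf G,\mathbf G'$, data processing gives $I(\mathbf T;\mathbf T+\mathbf G+\mathbf G')\le I(\mathbf T;\mathbf T+\mathbf G')$. This is the Kaimanovich–Vershik inequality [15]. Since $H(\mathbf T+\mathbf G)\le H(\mathbf T+\mathbf G+\mathbf G')$, it implies

$$
H(\mathbf T+\mathbf G)\le H(\mathbf T+\mathbf G')+H(\mathbf G+\mathbf G')-H(\mathbf G'). \tag{15}
$$

Applying (15) to $(\mathbf V,\mathbf V',\mathbf U)$ gives $\rho(\mathbf V)\le\kappa$. We also have $\rho(-\mathbf V)\le\kappa$, because
$$H(\mathbf V'-\mathbf V)+H(\mathbf U)\le H(\mathbf U+\mathbf V,\mathbf U+\mathbf V')\le2H(\mathbf U+\mathbf V).$$

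For (13), put $\mathbf Z=(\mathbf T_1+\mathbf V')\pm(\mathbf T_2+\mathbf V'')$. Then
$$
\begin{aligned}
H(\mathbf T_1\pm\mathbf T_2+\mathbf V')&\le H(\mathbf Z)=H(\mathbf V'\pm\mathbf V'')+I(\mathbf T_1,\mathbf T_2;\mathbf Z)\\
&\le H(\mathbf V)+\kappa+I(\mathbf T_1,\mathbf T_2;\mathbf T_1+\mathbf V',\mathbf T_2+\mathbf V'')\\
&\le H(\mathbf V)+\kappa+\rho(\mathbf T_1)+\rho(\mathbf T_2).
\end{aligned}
$$

The first inequality in (14) follows by applying (15) to $(k\mathbf T,\mathbf V',k\mathbf V'')$ and to $(k\mathbf T,k\mathbf V',\mathbf V'')$, since multiplication by $k$ preserves entropy.

For the second, (13) gives $\rho(2\mathbf V)\le3\kappa$, so $\rho(2\mathbf T)\le\rho(\mathbf T)+3\kappa$. If $|k|\ge2$, write $k=2k'+i$ with $|k'|=\lfloor|k|/2\rfloor$ and $i\in\{0,\pm1\}$. One more use of (13) gives $\rho(k\mathbf V)\le\rho(k'\mathbf V)+5\kappa$. Induction completes the proof. ∎

*The upper bound in part 2.* Suppose $pa+qb=r$ on a line of height $B$. Exchanging the users if necessary, assume $p\ne0$. Put $\ell=\log2B$ and $\kappa'=(5\ell-4)\kappa$, so that $\rho(k\mathbf V)\le\kappa'$ for $|k|\le B$.

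Write $\rho(\mathbf T|W)=H(\mathbf T+\mathbf V'|W)-H(\mathbf V)$, which is at most $\rho(\mathbf T)$. Lemma 7 applies to the conditional laws of $\mathbf T,\mathbf T_1,\mathbf T_2$ given each value of $W$, with the law of $\mathbf V'$ unchanged. We may then average over $W$.

By independence of the transmitters, $\rho(\mathbf U_a|W)=e_1$. Applying (15) to $(\mathbf V_b,\mathbf V',\mathbf U)$, given $W_2$, yields
$$\rho(\mathbf V_b|W)\le e_2+H(\mathbf U+\mathbf V)-H(\mathbf V)\le e_2+\kappa .$$

The rational relation transfers this bound from $\mathbf V_b$ to $\mathbf V_a$. The integer vectors $p\mathbf V_a$ and $r\mathbf V-q\mathbf V_b$ differ by at most $2B$ in each coordinate. Hence
$$
\begin{aligned}
\rho(\mathbf V_a|W)&\le\rho(p\mathbf V_a|W)+\kappa'\\
&\lesssim\rho(r\mathbf V|W)+\rho(q\mathbf V_b|W)+\kappa+\kappa'\\
&\le e_2+2\kappa+3\kappa'.
\end{aligned}
$$
This includes the cases $q=0$ and $r=0$, since $\rho(0)=0$. With $A=15\ell-9\ge6$, inequality (13) now gives

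$$
\rho(\mathbf U_a+\mathbf V_a|W)\lesssim e_1+e_2+A\kappa . \tag{16}
$$

Next we use secrecy. Each coordinate of $\lfloor a(\mathbf U+\mathbf V)\rfloor-\mathbf U_a-\mathbf V_a$ is $0$ or $1$. So (10) implies $I(W;\mathbf U_a+\mathbf V_a+\mathbf V')\lesssim0$. Using (11) and the independence of $\mathbf U_a$ and $\mathbf V_a$, we obtain
$$
nR_1+e_1\lesssim\rho(\mathbf U_a)\le\rho(\mathbf U_a+\mathbf V_a)\lesssim\rho(\mathbf U_a+\mathbf V_a|W).
$$
Together with (16) and both parts of (12), this gives
$$2nR-\Lambda\lesssim nR_1\lesssim e_2+A\kappa\lesssim A(2\Lambda-3nR).$$
Therefore
$$\overline D\le\frac{2A+1}{3A+2}=\frac23-\frac1{135\ell-75}\le\frac23-\frac1{135\ell}.$$
This completes the proof of Theorem 2. ∎

## IV. The Symmetric Gaussian Interference Channel

The line $a=b$ corresponds to $c_{21}c_{1e}^2=c_{12}c_{2e}^2$. It contains every symmetric channel, that is, every channel with $c_{12}=c_{21}$ and $c_{1e}=c_{2e}$. In this section we prove a sharper bound on and near this line.

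### A. An Outer Bound at Every Power

**Theorem 8.** *Let $s^2=\min\{\sigma_1^2/(1+a^2),\ \sigma_2^2/(1+b^2)\}$. For all $a,b,P>0$,*
$$
C_\Sigma(P)\le\frac12\gamma\!\left(\frac{(1+a^2)P}{s^2}\right)
+\frac12\gamma\!\left(1+\frac{1+a^2+(a-b)^2P}{s^2}\right).
$$

*Proof.* Take a sequence of codes whose error probabilities and leakage rates tend to zero. Run each code twice, independently, and mark the second run by primes. Put
$$\Omega=(W,\mathbf X_1,\mathbf X_2),\qquad \Omega'=(W',\mathbf X_1',\mathbf X_2'),\qquad E=(\mathbf Y_e,\mathbf Y_e').$$
With fresh independent standard Gaussian vectors $\mathbf Z_1,\mathbf Z_2$, define $G=(\mathbf G_1,\mathbf G_2)$ by
$$
\mathbf G_1=a\mathbf X_1+\mathbf X_2'+s\mathbf Z_1,\qquad
\mathbf G_2=\mathbf X_1'+b\mathbf X_2+s\mathbf Z_2 .
$$

First, $G$ reveals $W$. The interference in $\mathbf G_k$ is independent of the desired codeword and has its original law. Also $s\le\sigma_k$. After adding noise, decoder $k$ therefore recovers $W_k$ from $\mathbf G_k$. Since $H(W|E)=H(W|\mathbf Y_e)=nR-o(n)$, Fano's inequality gives
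$$I(\Omega;G|E)\ge nR-o(n).$$

Second, $G$ and $\Omega$ together reveal $W'$. They determine $\mathbf X_1'+s\mathbf Z_2$ and $\mathbf X_2'+s\mathbf Z_1$. From these one forms $a\mathbf X_1'+\mathbf X_2'$ in noise of variance $(1+a^2)s^2\le\sigma_1^2$, and $\mathbf X_1'+b\mathbf X_2'$ in noise of variance $(1+b^2)s^2\le\sigma_2^2$. Both decoders of the second run can then be simulated. Since $H(W'|E,\Omega)=H(W'|\mathbf Y_e')=nR-o(n)$,
$$I(\Omega';G|E,\Omega)\ge nR-o(n).$$

Adding the two bounds gives

$$
2nR-o(n)\le I(\Omega,\Omega';G|E)=h(G|E)-n\log(2\pi es^2). \tag{17}
$$

Now observe the cancellation
$$
\boldsymbol\Delta:=\mathbf G_1+\mathbf G_2-a\mathbf Y_e-\mathbf Y_e'
=(b-a)\mathbf X_2+s(\mathbf Z_1+\mathbf Z_2)-a\mathbf N_e-\mathbf N_e' .
$$
Given $E$, the map $G\mapsto(\mathbf G_1,\boldsymbol\Delta)$ has unit Jacobian. Hence $h(G|E)\le h(\mathbf G_1)+h(\boldsymbol\Delta)$. The average coordinate variance of $\mathbf G_1$ is at most $(1+a^2)P+s^2$. That of $\boldsymbol\Delta$ is at most $(a-b)^2P+2s^2+a^2+1$. Substituting the Gaussian entropy bounds into (17) proves the theorem. ∎

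A number $a$ is *badly approximable* if there is $c\in(0,1]$ such that $|ia+j|\ge c/|i|$ for all integers $i\ne0$ and $j$. Every quadratic irrational has this property.

**Corollary 9.** *Let $a=b$. Then $C_\Sigma(P)\le\frac14\log P+O(1)$ as $P\to\infty$.*

1. *If $a$ is irrational, the attainable pairs are exactly the nonnegative pairs with $d_1+d_2\le1/2$.*
2. *If $a$ is badly approximable, C-TDMA with discrete signals achieves every nonnegative pair with $R_1+R_2\le\frac14\log P-O(1)$.*

*The constants depend only on the channel.*

*Proof.* The upper bound follows from Theorem 8. For irrational $a$, both corners were attained in Section III-C.

For part 2, use the $0$-staircase, in which one user signals and the other jams. Its nonzero differences have absolute value at least $c/M$. After scaling by $M/c$, it satisfies Lemma 4(i) provided $M^2/c\le\sqrt P$. The largest such $M$ gives the rate $\log M-1-c_0=\frac14\log P-O(1)$. Exchange the roles of the users and time-share. ∎

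### B. Nearly Symmetric Channels

At any given power, Theorem 8 also constrains an open neighborhood of the symmetric line. The next result shows that its dependence on $a-b$ is sharp at the DoF level.

**Theorem 10.** *Fix a transcendental $a>0$, the noise variances, and $\tau>0$. Let $b=a+P^{-\tau/2}$. Then*
$$
\lim_{P\to\infty}\frac{C_\Sigma(P)}{\frac12\log P}=
\begin{cases}
2/3,&0<\tau\le2/3,\\
1-\tau/2,&2/3\le\tau\le1,\\
1/2,&\tau\ge1.
\end{cases}
$$

*Proof.* The claimed limit is $\frac12\big(1+\min\{[1-\tau]^+,\frac13\}\big)$. The upper bound follows from Theorem 8 and from (12), whose constants are uniform in $b$.

For the lower bound, fix $m\ge1$ and $M\ge4$, and put $\delta=b-a$. Call a polynomial $F$ in (8) *small* if $F(a,a)=0$. Since $a$ is transcendental, this happens exactly when $F_1=0$ and $F_0(w)=-wF_2(w)$. In that case
$$F(a,b)=-a\delta F_2(ab).$$
A small polynomial is determined by $F_2$. There are thus at most $(4M)^m$ of them at each receiver, counting zero. In the $0$-staircase, only zero is small.

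Only finitely many polynomials occur, and $F_2(a^2)\ne0$ whenever $F_2\ne0$. So there is $c>0$ with the following property for all large $P$, in both the $m$-staircase and the $0$-staircase. A difference has absolute value at least $c$ if its polynomial is not small, and at least $c\delta$ if its polynomial is small and nonzero. In particular, both staircases are schemes.

Concatenate $n_1$ copies of the $m$-staircase and $n_0$ copies of the $0$-staircase. Separating the differences in which every component is small gives
$$
\Phi\le\frac2c\Big[(4M)^{(3m+2)n_1+2n_0}+\delta^{-1}\big((4M)^{mn_1}-1\big)\Big].
$$
Fix $\eta\in(0,1)$, and set
$$
y=\min\Big\{[1-\tau]^+,\frac m{3m+2}\Big\},\qquad L=\frac{\eta\log P}{2\log4M},
$$
$$
n_1=\Big\lfloor\frac{yL}m\Big\rfloor,\qquad
n_0=\Big\lfloor\frac L2\Big(1-\frac{(3m+2)y}m\Big)\Big\rfloor .
$$
The first term in the bracket is at most $P^{\eta/2}$. The second vanishes if $y=0$. If $y>0$, it is at most $P^{(\tau+\eta y)/2}$, and $\tau+\eta y<1$. Since $\Gamma=O(\log P)$, Lemma 4(ii) applies for large $P$. It gives
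$$
R\ge\big((2m+1)n_1+n_0\big)(\log M-2)-2c_0=\frac{1+y}2\,L(\log M-2)-O(1).
$$
Divide by $\frac12\log P$ and let $P\to\infty$. Then let $\eta\to1$, $M\to\infty$, and $m\to\infty$. ∎

### C. Examples and Discussion

The channel in [1, Fig. 2] has $c_{12}=c_{21}=1.9$ and $c_{1e}=c_{2e}=0.5$, so $a=b=\sqrt{10/19}$. If both users have power $P_0$ in the standard form, then $P=P_0/2$ and $s^2=5/29$. Theorem 8 gives
$$R_1+R_2\le\tfrac14\log(1+4.43P_0)+0.87 .$$
The number $a$ is a quadratic irrational. By Corollary 9, this channel has exactly 1/2 sum secure DoF. Moreover, no code improves on C-TDMA with discrete signals by more than a constant number of bits, whatever the power.

The channel in [1, Fig. 3] has $c_{12}=1.9$, $c_{21}=1$, $c_{1e}=0.5$, and $c_{2e}=1.6$. Here $a=4/\sqrt5$ and $b=5/(2\sqrt{38})$, so $1,a,b$ are independent over $\mathbb Q$. By Theorem 2, this channel has exactly 2/3 sum secure DoF. One may take $\alpha_1=(1,0)$, $\alpha_2=(a,0)$, $\beta_1=(0,1)$, and $\beta_2=(0,b)$ in (6). By (12), a single message never has more than 1/2 DoF. On this channel, sending both messages at once therefore has an unbounded advantage over time division.

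## V. Conclusion

We have determined which two-user Gaussian interference channels with an external eavesdropper and positive gains have 2/3 sum secure DoF. They are those for which $1,a,b$ satisfy no rational linear relation. On these channels, cooperative binning with discrete prefixes attains the whole DoF region. On all others, every code falls short of 2/3. Symmetric channels with irrational $a$ have exactly 1/2 DoF, which cooperative time division attains.

Three questions remain open. The first is the exact value on a general rational line. The second is an explicit bound on $B_0$ in Theorem 2. The third is whether Theorem 10 extends to algebraic irrational $a$.
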